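\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Scheduling Network Maintenance Jobs with Storage: The Trade-off between Discretization Size and Bound Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $m$ maintenance jobs with time windows on the arcs of a network, with the aim of maximizing throughput. Boland, Kalinowski and Kaur gave an integer program that bounds the optimum from any discretization of time, and asked how the bound depends on the discretization. Without storage, we show that $O(m^2/\varepsilon)$ time points give a bound within a factor $1+\varepsilon$. With storage the answer is quasi-polynomial: for any fixed number of storage stages and any fixed factor, $m^{\Theta(\log m)}$ points are sufficient, and in the worst case necessary. The sufficient discretization is explicit, our bound on its size involves neither the horizon nor the capacities, and a repair procedure turns solutions of the integer program into schedules with the same guarantee. Necessity holds however the points are chosen, already for acyclic networks with unit capacities and one storage node, on instances with a long, binary encoded horizon. For $k$ storage stages and $D$ between a constant multiple of $k$ and $\ln m$, the best factor that $m^D$ points can guarantee is $m^{\Theta(k/D)}$.
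\end{abstract}

\section{Introduction}\label{sec:intro}

The arcs of a capacitated network have to be taken out of service for maintenance. Each of $m$ jobs closes one arc for a prescribed duration, without interruption, somewhere inside a time window. The start times are to be chosen so that as much flow as possible travels from a source to a sink during the planning period. The problem comes from the annual planning of a coal export chain. It was introduced and shown to be strongly NP-hard in~\cite{BKWZ}, and Abed et al.~\cite{Abed} proved that it is hard to approximate even when only connectivity is at stake.

Boland, Kalinowski and Kaur~\cite{BKK} allowed flow to be stored at nodes, and found that integer data then no longer guarantees integer optimal start times. Since their exact continuous time model was too slow, they proposed a \emph{time discretized integer program} (TDIP), which gives an upper bound on the throughput from an arbitrary set of time points. The size of this model can be made to depend on the number of jobs rather than on the length of the horizon. Their evidence for its quality was computational. The first question they left open is how the bound depends on the number and the placement of the points.

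The same question underlies dynamic discretization discovery~\cite{BHMS,BS}, in which a relaxation is refined until its bound is good enough. That work treats, among other things, storage constraints~\cite{VK} and the smallest refinement that removes a given set of conflicts~\cite{HBW}. For flows over time without scheduling decisions, polynomially many time points often suffice, either approximately~\cite{FS} or exactly~\cite{CS}. For TDIP we know of no published guarantee on the relative error, and of no lower bound on the number of points it needs.

Our results depend on the \emph{storage depth} $k$ of the network. In an acyclic network this is the largest number of storage nodes on a path from the source to the sink, and a network with a single storage node has depth at most one. The contributions are the following.
\begin{enumerate}
\item Without storage, $O(m^2/\varepsilon)$ points bring TDIP within a factor $1+\varepsilon$ of the optimum, for $0<\varepsilon\leqslant1$.
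\item For depth $k\geqslant1$ and a target factor $\rho\in[1+1/m,m]$, we give an explicit discretization with $m^{O(k\ln m/\ln\rho)}$ points. The data may be arbitrary real numbers.
\item On this discretization, every feasible solution of TDIP can be repaired to a schedule that retains, in expectation, a fraction $1/\rho$ of its value. The repair heuristics of~\cite{BKK} come with no such guarantee.
\item For fixed $k\geqslant1$ and $\rho>1$, there are instances on which every discretization that achieves the factor $\rho$ has $m^{\Omega(\log m)}$ points. Thus a single storage node rules out polynomial size for every method of choosing the points, adaptive or not. These instances have polynomial encoding length and, unavoidably, a superpolynomial horizon.
\item The two bounds also match when $k$ and $\rho$ grow. For $D$ between a constant multiple of $k$ and $\ln m$, the best factor that can be guaranteed with $m^D$ points is $m^{\Theta(k/D)}$.
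\end{enumerate}
All of these statements concern TDIP as an integer program. They measure the strength of the model, not the time needed to solve it.

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{BKK}. A directed network $(V,A)$ has a source $s$, a sink $t$, storage nodes $W\subseteq V\setminus\{s,t\}$, arc capacities $u_a$ (flow per unit time) and storage capacities $u_v$. Transit times are zero and the horizon is $[0,T]$. Each arc $a$ in a set $A_1\subseteq A$ of size $m$ has one job, with processing time $p_a>0$ and time window $[r_a,d_a]\subseteq[0,T]$. A \emph{schedule} $\mathbf t$ consists of start times $t_a\in[r_a,d_a-p_a]$. Arc $a$ is shut from $t_a$ to $t_a+p_a$ and is open otherwise.

A \emph{discretization} is a finite set $\Gamma$ with $\{0,T\}\subseteq\Gamma\subseteq[0,T]$. The intervals between consecutive points are its \emph{cells}. A \emph{$\Gamma$-flow} $x$ consists of amounts $0\leqslant x_{aI}\leqslant u_a|I|$ for arcs $a$ and cells $I$, and stocks $0\leqslant x_{vg}\leqslant u_v$ for $v\in W$ and $g\in\Gamma$, with $x_{v0}=x_{vT}=0$. In each cell $[g,g']$, the net inflow of a node $v\ne s,t$ must be $x_{vg'}-x_{vg}$ if $v\in W$, and zero otherwise. The value $|x|$ is the total net outflow of $s$.

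Let $\val_\Gamma(\mathbf t)$ be the largest value of a $\Gamma$-flow with
\[
x_{aI}\leqslant u_a\,\bigl|I\setminus[t_a,t_a+p_a]\bigr|\qquad\text{for all $a\in A_1$ and all cells $I$.}
\]
All discretizations that contain the start and completion times of the jobs give the same value. This is the \emph{throughput} $\val(\mathbf t)$, and the problem is to find $\varphi^*=\max_{\mathbf t}\val(\mathbf t)$. Summing flows over cells shows that $\val_\Gamma(\mathbf t)\geqslant\val(\mathbf t)$ for every $\Gamma$.

The \emph{storage depth} is the supremum of the numbers $j$ such that some $s$--$t$ walk visits storage nodes $v_1,\dots,v_j$ in this order, with $v_i\ne v_{i+1}$ for all $i$. It is finite whenever no two storage nodes lie on a common closed walk.

\subsection{The time discretized integer program}

For a given $\Gamma$, TDIP maximizes the value of a $\Gamma$-flow subject to $x_{aI}\leqslant u_a|I|(1-z_{aI})$ for $a\in A_1$. Here $z_{aI}$ is the fraction of $I$ for which $a$ is shut. Binary variables $y_{aI}$ select the cell in which job $a$ starts, and linear constraints tie $z$ to $y$~\cite[Section~4]{BKK}. We write $\varphi(\Gamma)$ for the optimal value. Only two properties of these constraints are needed.
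\begin{itemize}
\item[(T1)] The values of $y$ and $z$ induced by any schedule are feasible.\footnote{In the constraint of~\cite{BKK} that sums over $k\in Q_{ai}$, we read the coefficient of $z_{ak}$ as the length of interval $k$.} Hence $\varphi(\Gamma)\geqslant\val_\Gamma(\mathbf t)$ for all $\mathbf t$, and $\varphi(\Gamma)\geqslant\varphi^*$.
\item[(T2)] Suppose $r_a,\,d_a-p_a,\,d_a\in\Gamma$, and let $[g,g']$ be the cell selected for job $a$. Then $r_a\leqslant g\leqslant d_a-p_a$. Arc $a$ carries no flow in the cells contained in $[g',g+p_a]$, and none in $[g,g']$ if $g=d_a-p_a$.
\end{itemize}
Property (T2) follows from the lower bounds $\mu^-$ on the $z$ variables in~\cite{BKK}, which equal the full cell length in these cases. Our positive results use only (T2). Our negative result uses only (T1), so it survives the addition of any valid inequalities in $y$ and $z$.

\subsection{An illustrative example}

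Take a path of four unit capacity arcs, $T=6$, and jobs with
\[
(r,d,p)=(0,2,2),\quad(4,6,2),\quad(0,4,3),\quad(2,6,3).
\]
The first two jobs confine flow to $[2,4]$. The third always covers $[1,3]$ and the fourth always covers $[3,5]$, so $\varphi^*=0$. Now let $\Gamma=\{0,2,4,6\}$ be the set of release dates and deadlines. If the third job starts at $0$ and the fourth at $3$, every arc is open for at least one unit of time in the cell $[2,4]$. Thus $\varphi(\Gamma)\geqslant1$. The model does not notice that the arcs are open at different moments.

The missing point here is $3$, a release date plus one processing time. We shall see that with storage the relevant points involve about $\log m$ processing times.

\subsection{The main result}

For $\rho>1$, let $N(m,k,\rho)$ be the least $N$ such that every instance with at most $m$ jobs and storage depth at most $k$ has a discretization with $|\Gamma|\leqslant N$ and $\varphi(\Gamma)\leqslant\rho\varphi^*$.

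\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $m_0$ such that the following hold for $m\geqslant m_0$ and $k\geqslant1$, where $\Lambda=k/\ln\rho$.
\begin{enumerate}
\item[(a)] If $1+1/m\leqslant\rho\leqslant m$, then $N(m,k,\rho)\leqslant m^{C\Lambda\ln m}$.
\item[(b)] If $k\leqslant\ln m$ and $1+1/\ln m\leqslant\rho\leqslant m^c$, then $N(m,k,\rho)\geqslant m^{c\Lambda\ln m/\ln(2+\Lambda)}$. This holds already for acyclic networks with integer job data and all capacities equal to one, and for $k=1$ with a single storage node.
\end{enumerate}
\end{theorem}

The exponents agree up to a constant factor whenever $\Lambda$ is bounded. For fixed $k$ and $\rho$ this gives $N(m,k,\rho)=m^{\Theta(\log m)}$. For $Ck\leqslant D\leqslant\ln m$, apply (a) with $\rho=m^{Ck/D}$, and (b) with $\rho=m^{c'k/D}$ for a small constant $c'$. It follows that the best factor guaranteed by $m^D$ points is $m^{\Theta(k/D)}$.

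\section{Properties of TDIP solutions}\label{sec:properties}

Throughout this section $\Gamma$ contains $r_a$, $r_a+p_a$, $d_a-p_a$ and $d_a$ for every job, and $x$ is the flow in a feasible solution of TDIP. We first show that $x$ behaves like a flow for a schedule of shortened jobs.

\begin{lemma}\label{lem:core}
For each job $a$ there are points $\alpha_a\leqslant\beta_a$ in $\Gamma$ such that
\begin{enumerate}
\item[(i)] $x_{aI}=0$ for all cells $I\subseteq[\alpha_a,\beta_a]$;
\item[(ii)] $\alpha_a\leqslant d_a-p_a$, $\ \beta_a\geqslant r_a+p_a$, and $\beta_a-\alpha_a\leqslant p_a$;
\item[(iii)] if $g,g'\in\Gamma$ with $g<\alpha_a$ and $g'>\beta_a$, then $g'-g>p_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $[g_0,g_1]$ be the selected cell. Put $\alpha_a=\min\{g_1,d_a-p_a\}$, which is $g_0$ or $g_1$. Let $\beta_a$ be the larger of $\alpha_a$ and $\max\{g\in\Gamma:g\leqslant g_0+p_a\}$. Then (i) is (T2), and (ii) follows from $r_a\leqslant g_0\leqslant\alpha_a$ and $r_a+p_a\in\Gamma$. In (iii) we have $g\leqslant g_0$ and $g'>g_0+p_a$.
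\end{proof}

Without storage this already suffices. The second half of the next proof resembles the approximation algorithm of~\cite{Abed}.

\begin{proposition}\label{prop:nostorage}
Let $W=\varnothing$. Cut $[0,T]$ at all points $r_a$, $r_a+p_a$, $d_a-p_a$ and $d_a$, and divide each piece into $q$ equal cells. The resulting discretization has at most $(4m+1)q+1$ points, and $\varphi(\Gamma)\leqslant(1+2m/q)\varphi^*$.
\end{proposition}
\begin{proof}
For each job $a$, mark the cell ending at $\alpha_a$ and the cell starting at $\beta_a$, where they exist. By Lemma~\ref{lem:core}(ii) and (iii), the job can be scheduled within the union of these cells and $[\alpha_a,\beta_a]$. The flow in the unmarked cells is feasible for this schedule, so its value is at most $\varphi^*$.

Let $I$ be one of the at most $2m$ marked cells, and let $J$ be the piece containing it. If $a\in A_1$ carries flow in $I$, then by (i) and (ii) the piece $J$ lies before $d_a-p_a$ or after $r_a+p_a$. So some schedule keeps all these arcs open throughout $J$. Repeating the flow of $I$ in all $q$ cells of $J$ shows that $I$ contributes at most $\varphi^*/q$ to $|x|$.
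\end{proof}

With storage the last step fails, because one short cell may be enough to fill a storage node. We shall instead keep the flow in such cells and move the jobs to make room for it. Call $\sigma_a=p_a-(\beta_a-\alpha_a)\geqslant0$ the \emph{deficit} of job $a$, and put
\[
\mathcal E=\{0\}\cup\{r_a+p_a:a\in A_1\},\qquad \mathcal F=\{T\}\cup\{d_a-p_a:a\in A_1\}.
\]
A \emph{chain} is a sequence $(e,a_1,\dots,a_n,f)$, with $e\in\mathcal E$, $f\in\mathcal F$ and $n\geqslant0$ jobs, such that the \emph{gaps}
\[
G_0=[e,\alpha_{a_1}],\qquad G_j=[\beta_{a_j},\alpha_{a_{j+1}}]\quad(0<j<n),\qquad G_n=[\beta_{a_n},f]
\]
all have positive length. For $n=0$ the only gap is $[e,f]$. The jobs of a chain are necessarily distinct. The \emph{width} $\lambda=\sum_j|G_j|$ satisfies
\begin{equation}\label{eq:width}
f-e-\sum_jp_{a_j}=\lambda-\sum_j\sigma_{a_j}.
\end{equation}

Fix $\delta\in(0,1)$. A chain is \emph{critical} if $\sum_j\sigma_{a_j}>\delta\lambda$. A set $\mathcal K$ of cells is \emph{admissible} if every critical chain has a gap that contains no cell of $\mathcal K$. Critical chains play the part that too-long paths play in service network design (see~\cite{HBW}).

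\begin{lemma}\label{lem:repair}
Let $\mathcal K$ be admissible, and let $x'\leqslant x$ be a $\Gamma$-flow with $x'_{aI}=0$ for all arcs $a$ and cells $I\notin\mathcal K$. Then there is a schedule with throughput at least $(1-\delta)|x'|$.
\end{lemma}
\begin{proof}
We replace each $J\in\mathcal K$ by an interval $[b_J,b'_J]$ of length $(1-\delta)|J|$, placed as early as possible. Working from left to right, define
\begin{align*}
t_a&=\max\bigl(\{r_a\}\cup\{b'_I:I\in\mathcal K\text{ lies before }\alpha_a\}\bigr),\\
b_J&=\max\bigl(\{0\}\cup\{b'_I:I\in\mathcal K\text{ lies before }J\}\cup\{t_a+p_a:J\text{ lies after }\beta_a\}\bigr).
\end{align*}
We claim that $b'_J\leqslant f$ whenever $J$ lies before $f\in\mathcal F$. Trace the maxima back from $J$ until the term $0$ or a release date is reached. Since $r_a+p_a\leqslant\beta_a$, this produces a chain $(e,a_1,\dots,a_n,f)$ and a set $\mathcal I\subseteq\mathcal K$ of cells in its gaps, at least one in each gap, with
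\[
b'_J=e+\sum_jp_{a_j}+(1-\delta)\sum_{I\in\mathcal I}|I|.
\]
By admissibility the chain is not critical. So~\eqref{eq:width} gives $b'_J\leqslant f+\sum_j\sigma_{a_j}-\delta\lambda\leqslant f$.

By the claim, the new intervals lie in $[0,T]$. As $\alpha_a\leqslant d_a-p_a$, it also gives $t_a\leqslant d_a-p_a$, so $\mathbf t$ is a schedule. Send $(1-\delta)x'_{aJ}$ along each arc $a$ at a constant rate during $[b_J,b'_J]$, and send nothing at other times. The rates are at most $u_a$. The intervals do not overlap and keep their order, so the stocks are those of $x'$ multiplied by $1-\delta$. Finally, if $a\in A_1$ and $x'_{aJ}>0$, then $J$ lies before $\alpha_a$ or after $\beta_a$. Hence $b'_J\leqslant t_a$ or $b_J\geqslant t_a+p_a$, and the arc is open when it is used.
\end{proof}

\section{Upper bounds on the number of time points}\label{sec:upper}

For an integer $D\geqslant1$, let $B_D$ consist of the release dates, the deadlines, and all points of $[0,T]$ of the form
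\[
e+p_{a_1}+\dots+p_{a_n}\quad\text{or}\quad f-p_{a_1}-\dots-p_{a_n}\qquad(e\in\mathcal E,\ f\in\mathcal F,\ 0\leqslant n\leqslant D).
\]
Let $\Gamma(D,q)$ be obtained by dividing each interval between consecutive points of $B_D$ into $q$ equal cells. It has at most $4q(m+1)^{D+1}$ points. We keep the notation of Section~\ref{sec:properties}. On this discretization, chains with few jobs have small deficits.

\begin{lemma}\label{lem:short}
Let $\Gamma=\Gamma(D,q)$. In a chain with at most $D$ jobs and width $\lambda$, every job has deficit less than $2\lambda/q$.
\end{lemma}
\begin{proof}
Put $e_j=e+\sum_{i\leqslant j}p_{a_i}$ and $f_j=f-\sum_{i>j}p_{a_i}$. We show by induction that $e_j\in B_D$ and $e_j\leqslant\min G_j$. This is clear for $j=0$. If it holds for $j-1$, then $e_{j-1}<\alpha_{a_j}$. By Lemma~\ref{lem:core}(iii), $e_j$ is smaller than the successor of $\beta_{a_j}$ in $\Gamma$, which exists because $|G_j|>0$. In particular $e_j\in[0,T]$, so $e_j\in B_D\subseteq\Gamma$, and therefore $e_j\leqslant\beta_{a_j}$. Symmetrically, $f_j\in B_D$ and $f_j\geqslant\max G_j$.

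By~\eqref{eq:width} we have $f_j-e_j\leqslant\lambda$, so every cell in a gap has length at most $\lambda/q$. By Lemma~\ref{lem:core}(iii) again, $\sigma_{a_j}$ is less than the total length of the last cell of $G_{j-1}$ and the first cell of $G_j$.
\end{proof}

The remaining chains have many jobs, and we break them by deleting cells. The tool is ball growing with geometrically distributed radii, which comes from low diameter decompositions of graphs~\cite{LS,Bartal}; see~\cite{BNW} for directed graphs. The deficits may be of very different magnitudes, and each magnitude has its own graph. We treat the largest first, so that a cell is not put at risk again for every magnitude.

\begin{lemma}\label{lem:delete}
Let $\Gamma=\Gamma(2h-1,q)$ with $h\geqslant1$ and $q\geqslant4m(m+1)/\delta$, and let $0<\theta<1$. There is a random admissible set $\mathcal K$ such that, for every set $\mathcal S$ of cells,
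\[
\Pr[\mathcal S\subseteq\mathcal K]\geqslant\theta^{2|\mathcal S|}-m\theta^{h-1}.
\]
\end{lemma}
\begin{proof}
For $L>0$, define a digraph $\mathcal D_L$ on the cells. It has an arc from $I$ to $J$ if some job $a'$ satisfies $I\subseteq[\alpha_{a'}-L,\alpha_{a'}]$ and $J\subseteq[\beta_{a'},\beta_{a'}+L]$. A cell is \emph{$L$-initial} if it lies in $[e,e+L]$ for some $e\in\mathcal E$, and \emph{$L$-final} if it lies in $[f-L,f]$ for some $f\in\mathcal F$. The sets of arcs, initial cells and final cells all grow with $L$.

For a job $a$ with positive deficit, put $L_a=m\sigma_a/\delta$. A \emph{forward path} of $a$ is a path in $\mathcal D_{L_a}$ from a cell in $[\beta_a,\beta_a+L_a]$ to an $L_a$-final cell. A \emph{backward path} leads from an $L_a$-initial cell to a cell in $[\alpha_a-L_a,\alpha_a]$. Suppose that $a$ has one path of each kind with at most $h$ cells. Together they define a chain through $a$ with at most $2h-1$ jobs. It has at most $m+1$ gaps, each of length at most $2L_a$. Lemma~\ref{lem:short} then gives
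\[
\sigma_a<4(m+1)L_a/q\leqslant\sigma_a,
\]
which is absurd. So the jobs with positive deficit can be partitioned into a set $A^+$ of jobs with no forward path of at most $h$ cells, and a set $A^-$ of jobs with no such backward path.

Start with all cells unmarked, and process the jobs $a\in A^+$ in order of nonincreasing deficit. Layer $1$ of job $a$ consists of the unmarked cells in $[\beta_a,\beta_a+L_a]$. Given layer $i<h$, toss a coin with success probability $\theta$. On success, mark the layer \emph{safe}, and let layer $i+1$ consist of its unmarked out-neighbours in $\mathcal D_{L_a}$. On failure, or on reaching $i=h$, mark layer $i$ \emph{deleted} and go to the next job. Just after $a$ has been processed, the following hold:
\begin{enumerate}
\item[(1)] all cells in $[\beta_a,\beta_a+L_a]$ are marked;
\item[(2)] all out-neighbours of safe cells in $\mathcal D_{L_a}$ are marked;
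\item[(3)] no safe cell is $L_a$-final.
\end{enumerate}
For (2) and (3), note that each safe cell was marked by a job $a'\in A^+$ with $L_{a'}\geqslant L_a$.

Treat $A^-$ in the same way with time reversed, using new marks and new coins. Let $\mathcal K$ be the set of cells deleted in neither run.

Consider a critical chain, and let $a$ be a job of largest deficit in it. By symmetry we may assume $a\in A^+$. The width is less than $L_a$. Hence $\mathcal D_{L_a}$ joins every cell of a gap to every cell of the next gap, and the cells of the last gap are $L_a$-final. Look at the marks just after $a$ is processed. By (1), the gap following $a$ is completely marked. A completely marked gap is either completely deleted or contains a safe cell. In the second case it is not the last gap, by (3), and the next gap is completely marked, by (2). So some gap is completely deleted, and $\mathcal K$ is admissible.

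Call a toss relevant if its layer meets $\mathcal S$. This is known before the toss is made. There are at most $2|\mathcal S|$ relevant tosses, since a cell belongs to at most one layer in each run. So they all succeed with probability at least $\theta^{2|\mathcal S|}$. In that event $\mathcal S\subseteq\mathcal K$ unless some job reaches layer $h$, which has probability at most $m\theta^{h-1}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let the storage depth be at most $k$, let $\rho>1$, and put
\[
\delta=1-\rho^{-1/3},\qquad h=2k+3+\left\lceil\frac{(6k+6)\ln(m/\delta)}{\ln\rho}\right\rceil,\qquad q=\left\lceil\frac{4m(m+1)}{\delta}\right\rceil.
\]
For $\Gamma=\Gamma(2h-1,q)$, every feasible solution of TDIP with flow $x$ can be turned into a random schedule with expected throughput at least $|x|/\rho$. The number of operations is polynomial in the size of TDIP. In particular, $\varphi(\Gamma)\leqslant\rho\varphi^*$.
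\end{proposition}
\begin{proof}
View $x$ as a flow in the time expanded network, which has one copy of $V$ for each cell and holdover arcs at the storage nodes. Decompose it into cycles and simple paths. The paths from a copy of $s$ to a copy of $t$ carry at least $|x|$ in total. Suppose such a path uses arcs of $A$ in exactly $j+1$ cells. Between these cells it waits at storage nodes $v_1,\dots,v_j$, and $v_i\ne v_{i+1}$ because the path is simple. Hence $j\leqslant k$.

Apply Lemma~\ref{lem:delete} with $\theta=\rho^{-1/(6k+6)}$. Then $\theta^{2k+2}=1-\delta$ and $m\theta^{h-1}\leqslant\delta(1-\delta)$. So each of these paths, with probability at least $(1-\delta)^2$, uses arcs only in cells of $\mathcal K$. Let $x'$ be the flow on the paths for which this happens. Lemma~\ref{lem:repair} gives a schedule with expected throughput at least $(1-\delta)^3|x|=|x|/\rho$. The decomposition, the two marking runs and the left-to-right computation of start times are all polynomial.
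\end{proof}

For $1+1/m\leqslant\rho\leqslant m$ we have $1/\delta=O(m)$, $q=O(m^3)$ and $h=O(\Lambda\ln m)$. Since $|\Gamma|\leqslant4q(m+1)^{2h}$, this proves Theorem~\ref{thm:main}(a). For integer data $B_D$ consists of integers, so also $|\Gamma|\leqslant qT+1$. Any superpolynomial lower bound therefore needs a superpolynomial horizon.

\section{Lower bounds on the number of time points}\label{sec:lower}

We build an instance in which flow can enter storage only during certain time slots. Each slot contains a version of the example in Section~\ref{sec:problem}. The position of the missing point in the slot depends on $H$ digits, each of which the schedule can choose in $M$ ways. A discretization with fewer than $M^H$ points then misses all these positions for some choice of digits. The difficulty is to ensure that a true schedule must give up many slots, and not just a few. We deal with this first.

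\subsection{A system of difference constraints}

Fix integers $b,H,K\geqslant1$ and $M\geqslant2$, and a real number $\gamma\in(0,1/4]$. Our alphabet consists of two \emph{guards} $\mathsf L,\mathsf R$ and $b^2$ \emph{shifts} $(g,h)\in\{1,\dots,b\}^2$. A \emph{leaf} is a string that has exactly $H$ shifts and at most $K$ guards, and ends in a shift. A \emph{word} is a prefix of a leaf. The words form a tree rooted at the empty word $\varnothing$. Let $\nu$ be the number of words, and let $P$ be the set of words that end in a shift. Every word counts as a prefix and as an extension of itself. The idea of using such a tree across scales was prompted by the lower bound of Cohen et al.~\cite{CLNSS} for private threshold monitoring.

Give each guard weight $\gamma$ and each shift weight $(1-2\gamma)/b^2$. The weight $w(\pi)$ of a word is the product of the weights of its letters. The total weight $w^*$ of the leaves is the probability that a random sequence of letters has at most $K$ guards before its $H$th shift. Put
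\[
\zeta=\min\{1,4/b\},\qquad\bar w=\frac{\zeta}{\zeta+\gamma}.
\]

We order the letters in two ways. The \emph{time order} lists $\mathsf L$, then the shifts by increasing $g$, then $\mathsf R$. The \emph{scale order} lists the shifts by increasing $h$, then the guards. Ties are broken arbitrarily. Both orders extend lexicographically to words, with a word preceding its proper extensions. Let $Z=12M$, and assign to the words $\pi\in P$, in scale order, the \emph{scales} $\Delta_\pi=Z^{|P|},Z^{|P|-1},\dots,Z$.

For a leaf $\chi$ and a proper prefix $\pi$, let $\Delta(\chi,\pi)$ be the scale of the shortest prefix of $\chi$ that belongs to $P$ and is longer than $\pi$. A vector of \emph{digits} $\mathbf n\in\{0,\dots,M-1\}^P$ gives each word $\pi$ an offset $X_\pi=\sum n_{\pi'}\Delta_{\pi'}$, where the sum is over its prefixes $\pi'\in P$. Summing a geometric series gives
\begin{equation}\label{eq:tail}
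0\leqslant X_\chi-X_\pi\leqslant M\Delta(\chi,\pi).
\end{equation}

Let $\pi\in P$ have parent $\pi^-$. A leaf $\psi$ is a \emph{witness} for $\pi$ if it extends a sibling of $\pi$ that is later in the scale order. That sibling comes after all extensions of $\pi$, so
\begin{equation}\label{eq:witness}
M\Delta(\psi,\pi^-)\leqslant\Delta_{\pi'}/12\qquad\text{for every $\pi'\in P$ that extends $\pi$.}
\end{equation}
For a leaf $\chi$ extending $\pi\in P$, define the tolerance
\[
\kappa(\chi,\pi)=\begin{cases}2M\Delta(\chi,\pi)&\text{if }\pi\ne\chi,\\ -\Delta_\chi/3&\text{if }\pi=\chi.\end{cases}
\]

\begin{lemma}\label{lem:tree}
Let $\mathcal L$ be a set of leaves, let $\mathbf n$ be a vector of digits, and let $\xi_\chi$, $\chi\in\mathcal L$, be real numbers with $|\xi_\chi|\leqslant2M\Delta(\chi,\varnothing)$. Suppose that whenever $\chi\in\mathcal L$ extends $\pi\in P$ and $\psi\in\mathcal L$ is a witness for $\pi$,
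\begin{equation}\label{eq:difference}
\begin{aligned}
\xi_\chi-\xi_\psi-n_\pi\Delta_\pi&\geqslant-\kappa(\chi,\pi)&&\text{if $\psi$ precedes $\chi$ in the time order,}\\
\xi_\chi-\xi_\psi-n_\pi\Delta_\pi&\leqslant\kappa(\chi,\pi)&&\text{otherwise.}
\end{aligned}
\end{equation}
Then $\mathcal L$ has weight at most $\bar w$.
\end{lemma}
\begin{proof}
Call a word \emph{occupied} if some leaf of $\mathcal L$ extends it. Call $\pi$ \emph{pinned} if $\pi\notin\mathcal L$ and $|\xi_\chi-X_\pi|\leqslant3M\Delta(\chi,\pi)$ for all $\chi\in\mathcal L$ extending $\pi$. The root is pinned. Appending a guard to a pinned word gives a pinned word, since it changes neither $X_\pi$ nor $\Delta(\chi,\pi)$.

Now let $\pi\in P$ have a pinned parent. Suppose that $\mathcal L$ contains witnesses for $\pi$ both before and after it in the time order. We claim that $\pi$ is pinned. For $\chi\in\mathcal L$ extending $\pi$, and for either witness $\psi$,
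\[
\xi_\chi-X_\pi=(\xi_\chi-\xi_\psi-n_\pi\Delta_\pi)+(\xi_\psi-X_{\pi^-}).
\]
By~\eqref{eq:witness} and~\eqref{eq:difference}, the two witnesses together give
\[
|\xi_\chi-X_\pi|\leqslant\kappa(\chi,\pi)+\Delta_{\pi'}/4\qquad\text{for every $\pi'\in P$ that extends $\pi$.}
\]
For $\chi=\pi=\pi'$ the right-hand side is negative, so $\pi\notin\mathcal L$. For $\chi\ne\pi$, choose $\pi'$ with $\Delta_{\pi'}=\Delta(\chi,\pi)$. This proves the claim.

We show, by induction from the leaves, that the members of $\mathcal L$ extending a pinned word $\pi$ have total weight at most $\bar w\,w(\pi)$. For a pinned leaf this weight is zero. If both guard children of $\pi$ exist and are occupied, then all children are pinned by the claim, and the bound follows by summing over them.

Otherwise the occupied children have weight at most $(1-\gamma)w(\pi)$. Consider an occupied child with last letter $(g,h)$. It has an earlier witness if some child $(g-i,h+i)$ with $i>0$ is occupied, and a later witness if some child $(g+i,h+i)$ with $i>0$ is occupied. So if it is not pinned, it has the largest $h$ among the occupied children on one of its two diagonals. There are fewer than $4b$ diagonals. Hence the occupied children that are not pinned have weight $\zeta'w(\pi)$ for some $\zeta'\leqslant\zeta$. The leaves below any word weigh no more than the word itself. The weight to be bounded is therefore at most
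\[
\bigl(\zeta'+\bar w(1-\gamma-\zeta')\bigr)w(\pi)\leqslant\bigl(\bar w+\zeta(1-\bar w)-\gamma\bar w\bigr)w(\pi)=\bar w\,w(\pi).
\]
The case $\pi=\varnothing$ is the lemma.
\end{proof}

\subsection{The instance}

Let $\eta>0$ and $F=\lceil k\nu/\eta^2\rceil$. The instance has $kF$ \emph{slots} $S=(i,j)$, with $1\leqslant i\leqslant F$ and $1\leqslant j\leqslant k$. Slot $(i,j)$ is the opportunity for the $i$th unit of flow to pass \emph{stage} $j$. Each slot has a \emph{type} $\chi(S)$, which is a leaf. We choose the types so that the following holds.
\begin{itemize}
\item[($*$)] For all sets $\mathcal L_1,\dots,\mathcal L_k$ of leaves, each of weight at most $\bar w$, at most $\bigl((\bar w/w^*)^k+\eta\bigr)F$ indices $i$ have $\chi(i,j)\in\mathcal L_j$ for every $j$.
\end{itemize}
Such a choice exists. Draw the types independently with probabilities $w(\chi)/w^*$. By Hoeffding's inequality, a given tuple of sets violates ($*$) with probability at most $e^{-2F\eta^2}\leqslant e^{-2k\nu}$, and there are at most $2^{k\nu}$ tuples.

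Order the slots by stage, and within a stage by the time order of their types, breaking ties arbitrarily. Put $E=3MZ^{|P|}$ and $T=10E(kF+1)$, and give the slots centres $c_S=10E,20E,\dots$ in this order. Slot $S$ occupies the times within distance $2M\Delta(\chi(S),\varnothing)\leqslant E$ of $c_S$.

The network has two kinds of components. Simpler versions of both appear in~\cite{Abed}. A \emph{gate} for a time interval consists of two arcs in series, whose jobs are fixed and cover all times before and after the interval, respectively. A \emph{test arc} $(S,S',\pi,n,n')$ is indexed by slots $S<S'$ of the same stage, a word $\pi\in P$, and two digits. It has its own end nodes, and its job has
\[
r=c_S-3E,\qquad d=c_{S'}+3E,\qquad p=c_{S'}-c_S+\vartheta,
\]
where
\[
\vartheta=\begin{cases}
2E&\text{if }n\ne n',\\
n\Delta_\pi-\kappa(\chi(S'),\pi)&\text{if $n=n'$, $\chi(S')$ extends $\pi$, and $\chi(S)$ is a witness for $\pi$},\\
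-n\Delta_\pi-\kappa(\chi(S),\pi)&\text{if $n=n'$, $\chi(S)$ extends $\pi$, and $\chi(S')$ is a witness for $\pi$}.
\end{cases}
\]
In all other cases the test arc is omitted. Note that $|\vartheta|\leqslant2E$.

There are storage nodes $v_{ij}$ for $1\leqslant i\leqslant F$ and $1\leqslant j<k$, and one further storage node $v$. Write $v_{i0}=s$ and $v_{ik}=v$. Slot $S=(i,j)$ has a \emph{route} from $v_{i,j-1}$ to $v_{ij}$, which consists of one block for each $\pi\in P$, joined in series in scale order. The block of $\pi$ has $M$ parallel branches. Branch $n$ passes through all test arcs of the forms $(S,\cdot,\pi,n,\cdot)$ and $(\cdot,S,\pi,\cdot,n)$, following one fixed order of all test arcs. Every connection in the branch, including the first and the last, is a new gate for slot $S$. A branch without test arcs is a single gate. Finally, for each slot $S$ of stage $k$ there is an \emph{exit gate} from $v$ to $t$ for the interval $[c_S+2E,c_S+3E]$. All arc and storage capacities are one.

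The routes respect the order of the stages, of the words and of the test arcs, so the network is acyclic. It has storage depth $k$, and the data are integers. There are at most $kF^2\nu M^2/2$ test arcs, and each lies on two branches. Counting the gates as well gives at most $7kF^2\nu M^2$ jobs.

\begin{lemma}\label{lem:true}
This instance has $\varphi^*\leqslant\bigl((\bar w/w^*)^k+\eta\bigr)F$.
\end{lemma}
\begin{proof}
Fix a schedule. During slot $S$ only the gates for $S$ are open, and each test arc lies on at most one branch of its route. So flow can move only along this route. Call $S$ \emph{live} if some path along its route is open at a time $\tau_S$ in the slot at which no job starts or ends. Fix such a time and path, and put $\xi_S=\tau_S-c_S$. The branches of the path define a vector of digits.

Suppose that a test arc for $S<S'$ is open at both $\tau_S$ and $\tau_{S'}$. Its job cannot end before $c_{S'}-5E>\tau_S$, and cannot start after $c_S+5E<\tau_{S'}$. So the job lies strictly between the two times, which means that
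\[
\xi_{S'}-\xi_S>\vartheta.
\]
This is impossible for $\vartheta=2E$. Hence all live slots of a stage define the same vector of digits. The other two values of $\vartheta$ give the inequalities~\eqref{eq:difference}. Taking one live slot of each type that has one, we see from Lemma~\ref{lem:tree} that the types of the live slots of a stage form a set of weight at most $\bar w$.

All flow passes through $v$. At most one unit enters $v$ during slot $(i,k)$, because the exit gates are then shut. None enters unless all of $(i,1),\dots,(i,k)$ are live. Now apply ($*$).
\end{proof}

\begin{lemma}\label{lem:relaxed}
For this instance, $\varphi(\Gamma)\geqslant F$ whenever $|\Gamma|<M^H$.
\end{lemma}
\begin{proof}
Given a vector of digits $\mathbf n$, put $\tau_S=c_S+X_{\chi(S)}$. Let $J_S$ be the open interval of length $\Delta_{\chi(S)}$ centred at $\tau_S$. By~\eqref{eq:tail} it lies in slot $S$. If $\mathbf n$ is uniformly random, then for every leaf $\chi$ the offset $X_\chi$ is uniform on $M^H$ distinct multiples of $\Delta_\chi$. The slots are disjoint, so a given point lies in $\bigcup_SJ_S$ with probability at most $M^{-H}$. We may therefore fix $\mathbf n$ such that no $J_S$ contains a point of $\Gamma$.

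Let the path of slot $S$ use branch $n_\pi$ in block $\pi$. We schedule the jobs so that each arc of this path is open for at least one unit of time in $J_S$. This is automatic for the gates.

A test arc $(S,S',\pi,n,n')$ with $n\ne n'$ lies on at most one of the paths. If $n=n_\pi$, start its job at $c_S+E$, and otherwise complete it at $c_{S'}-E$.

Now let $n=n'=n_\pi$. Of the two types, let $\chi$ be the one that extends $\pi$, and let $\psi$ be the witness. From the definition of $\vartheta$,
\[
p-(\tau_{S'}-\tau_S)\leqslant\bigl|(X_\chi-X_\pi)-(X_\psi-X_{\pi^-})\bigr|-\kappa(\chi,\pi).
\]
By~\eqref{eq:tail} and~\eqref{eq:witness}, the right-hand side is at most $0$ if $\pi\ne\chi$, and at most $5\Delta_\chi/12$ if $\pi=\chi$. Start the job at $\tau_S$ if $S$ has type $\psi$, and otherwise complete it at $\tau_{S'}$. The arc is then open for half of the interval $J$ in the slot of type $\psi$. In the interval of the other slot it is open for at least $\Delta_\chi/12\geqslant1$ units of time. All these placements respect the time windows, because $|\vartheta|\leqslant2E$. The remaining test arcs lie on none of the paths, and their jobs can be placed anywhere.

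For each slot $S$, send one unit along its path in the cell that contains $J_S$. Also send one unit through each exit gate, spread evenly over its opening time. The intervals $J_S$ are disjoint, so the capacities hold even if a cell contains several slots. At each point of $\Gamma$ the stocks are the same as if the units had moved instantaneously at the times $\tau_S$. They therefore lie in $[0,1]$ and vanish at $T$. Thus our schedule has $\val_\Gamma(\mathbf t)\geqslant F$, and (T1) completes the proof.
\end{proof}

The two lemmas give the following result.

\begin{proposition}\label{prop:lower}
Suppose that $(\bar w/w^*)^k+\eta<1/\rho$. Then the instance above has storage depth $k$ and at most $7kF^2\nu M^2$ jobs, and every discretization with $\varphi(\Gamma)\leqslant\rho\varphi^*$ has at least $M^H$ points.
\end{proposition}

For example, take $k=1$, $\gamma=1/4$ and $K=H$. Then $w^*\geqslant1/2$ and $\bar w\leqslant16/b$, so a constant $b$ suffices for any fixed $\rho$. In this case $\nu=2^{O(H)}$, and with $m$ jobs we can afford $H=\Omega(\log m)$ and $M=m^{\Omega(1)}$. The calculation for the full range of Theorem~\ref{thm:main}(b) is in Appendix~\ref{app:parameters}.

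\section{Conclusions and future work}

For networks of bounded storage depth, a model whose size is bounded independently of the horizon can be made accurate to any prescribed factor. The points to use are subdivisions of the intervals between release dates and deadlines shifted by logarithmically many processing times. In the worst case no other placement reaches polynomial size, even with one storage node.

Three questions remain. First, when $\ln\rho$ is much smaller than $k$, the exponents in Theorem~\ref{thm:main} differ by a factor of order $\ln(k/\ln\rho)$. Second, our upper bound does not cover networks in which flow can circulate between two storage nodes. Third, our lower bound does not apply to inequalities that link the flow variables to the relative order of several jobs within a cell. It would be useful to know whether a family of such inequalities can close the gap and still be practical.

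\appendix
\section{Choosing the parameters}\label{app:parameters}

Put $\varepsilon=1/\Lambda=(\ln\rho)/k$ and $\ell=\ln(2+\Lambda)$.

\begin{lemma}\label{lem:parameters}
There is an absolute constant $C_1$ such that, for every $H\geqslant1$, one can choose $b$, $\gamma$ and $K$ with $\bar w/w^*\leqslant e^{-2\varepsilon}$ and $\ln\nu\leqslant C_1(\varepsilon H+\ell)\ell$.
\end{lemma}
\begin{proof}
If $\varepsilon\geqslant1/32$, take $\gamma=1/4$, $K=H$ and $b=\lceil32e^{2\varepsilon}\rceil$. Then $w^*$ is the probability of at least $H$ successes in $2H$ fair trials, so $w^*\geqslant1/2$. Also $\bar w\leqslant16/b\leqslant e^{-2\varepsilon}/2$. Finally $\nu\leqslant(b^2+3)^{2H}$, so $\ln\nu=O(\varepsilon H)$.

If $\varepsilon<1/32$, take $b=1$, $\gamma=8\varepsilon$ and $K=\lceil(32\varepsilon H+\ln\Lambda)/\ln(3/2)\rceil$. The number $Y$ of guards before the $H$th shift is a sum of $H$ independent geometric variables, and
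\[
\mathbb E\bigl[(3/2)^Y\bigr]=\left(\frac{1-2\gamma}{1-3\gamma}\right)^H\leqslant e^{4\gamma H}.
\]
Markov's inequality gives $1-w^*=\Pr[Y>K]\leqslant\varepsilon$. Since $\bar w=1/(1+8\varepsilon)$, we obtain
\[
w^*/\bar w\geqslant(1-\varepsilon)(1+8\varepsilon)\geqslant1+6\varepsilon\geqslant e^{2\varepsilon}.
\]
Padding the leaves with guards to length $H+K$ shows that $\nu\leqslant(H+K+1)2^K\binom{H+K}{K}$. As $H\leqslant\Lambda K$, this gives $\ln\nu=O(K\ell)$, and $K=O(\varepsilon H+\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $c\leqslant1/30$ be sufficiently small in terms of $C_1$, and let $m$ be large. The hypotheses give $1/(c\ln m)\leqslant\Lambda\leqslant2\ln^2m$. Put
\[
H=\left\lfloor\frac{\Lambda\ln m}{20C_1\ell}\right\rfloor,\qquad M=\lfloor m^{1/10}\rfloor,\qquad\eta=\frac{\rho-1}{2\rho^2},
\]
and choose the other parameters by Lemma~\ref{lem:parameters}. The ratio $\Lambda/\ell$ increases with $\Lambda$, so $\Lambda\ln m/\ell\geqslant1/(c\ln3)\geqslant20C_1$. Hence $H\geqslant1$, and $H\geqslant\Lambda\ln m/(40C_1\ell)$.

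Since $\ell=O(\ln\ln m)$, we have $\ln\nu\leqslant(\ln m)/20+C_1\ell^2\leqslant(\ln m)/10$. From $\eta\geqslant1/(4\rho\ln m)$ we get
\[
F\leqslant32\,m^{1/10}\rho^2\ln^3m\leqslant m^{1/5}.
\]
The instance therefore has at most $7m^{7/10}\ln m\leqslant m$ jobs, and its numbers have $O(\nu\log m)$ bits. Moreover,
\[
(\bar w/w^*)^k+\eta\leqslant\rho^{-2}+\eta<1/\rho.
\]
By Proposition~\ref{prop:lower} and $M\geqslant m^{1/20}$, we conclude that $N(m,k,\rho)\geqslant M^H\geqslant m^{\Lambda\ln m/(800C_1\ell)}$.
\end{proof}

\end{document}
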